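# Nearly Tight Iteration Bounds for Multiobjective Temporal Shortest Paths with Finite-Valued Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a temporal graph with $m$ arcs whose paths are evaluated by their arrival time and by $d\ge2$ further objectives, which need not be monotone or isotonic. Suppose that objective $j$ attains at most $\kappa(j)$ values at each node. Marica, Thielen, and Wittmann bound the number of iterations of their label correcting algorithms by $m$ times the product of all $\kappa(j)$.

We determine how far this bound can be improved. Let all $\kappa(j)\ge3$ and $D=\prod_{j=1}^d(\kappa(j)-1)$. For every $m\ge2d$, some instances require $mD/2$ iterations, and for suitable $\kappa(j)$ some require $\Omega(mD\log d)$. We prove that these examples are nearly optimal: $O(mD\log^6 d)$ iterations always suffice. If the entire value set of each of the $d$ objectives has at most $\mu$ elements, for a fixed $\mu\ge3$, the worst-case number of iterations per arc is $\lfloor\sqrt{\mu-2}\rfloor^d$ up to a factor $O(d^2)$. The same method bounds the length of a shortest word accepted by $d$ complete deterministic automata.

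## 1 Introduction

Label correcting algorithms extend paths by one arc per iteration. Their number of iterations is therefore governed by the length of the paths they must find. In a static graph with additive costs and no negative cycles, these paths are simple. With more general objectives, an optimal path may have to traverse the same arc many times.

Marica, Thielen, and Wittmann [9] study this effect for the single-source multiobjective temporal shortest path problem. They give one label correcting algorithm for isotonic objectives and one for arbitrary objectives. For non-additive objectives on graphs in which zero-duration cycles can be traversed, their termination guarantee rests on counting values [9, Section 5.1]. Number the objectives $0,\dots,d$, with objective $0$ the arrival time. If objective $j$ attains at most $\kappa(j)$ values at each node, both algorithms stop within

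$$m\,\kappa(0)\,\kappa(1)\cdots\kappa(d)\tag{1}$$

iterations. This is a pigeonhole bound. It does not use the fact that each objective is updated without reference to the others.

In this paper, we ask whether a path can really be forced through almost all combinations of values. A classical counter construction comes close, but it reserves one value of every objective for recording illegal moves. This loss is exponential in $d$ when the $\kappa(j)$ are bounded. We show that no construction avoids it.

Let $d\ge2$ and $D=\prod_{j=1}^d(\kappa(j)-1)$. The value set of objective $j$ is denoted by $M_j$, and $g=\lfloor\sqrt{\mu-2}\rfloor$. We obtain the following bounds on the worst-case number of iterations.

| Assumption on objectives $1,\dots,d$ | Lower bound | Upper bound |
|---|---|---|
| any $\kappa(j)\ge3$ | $mD/2$ for $m\ge2d$ | $O(mD\log^6d)$ |
| $3\le\kappa(j)\le q$ | $mD/2$ for $m\ge2d$ | $O_q(mD\log d)$ |
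| $\kappa(j)$ is the $j$-th odd prime | $\Omega(mD\log d)$ for $m\ge2$ | $O(mD\log^6d)$ |
| $\lvert M_j\rvert\le\mu$, where $\mu\ge3$ | $mg^d/2$ for $m\ge2dg$ | $O_\mu(md^2g^d)$ |

A subscript indicates the parameter on which the hidden constant depends. All other constants are absolute.

For three-valued objectives, the factor $3^d$ in (1) thus drops to $O(2^d\log d)$, and the base $2$ cannot be lowered. For value sets with six elements, the correct base is also $2$ rather than $6$. For value sets with at most five elements, $O(md^2)$ iterations suffice.

The examples (Section 2.1) adapt classical constructions. The main new contribution is the proof that they are nearly the worst possible. It cuts a long path in many places simultaneously and reassembles the pieces according to a linear dependence (Section 3). The bounds are derived in Section 4.

### 1.1 Related work

Multiobjective label correcting in static graphs goes back to Corley and Moon [4]. Bazgan et al. [2] treat temporal graphs with monotone, isotonic objectives, and [9] removes these two assumptions.

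Our question is closely related to the intersection problem for deterministic automata, which Kozen [8] proved PSPACE-complete. If automata with $q_1,\dots,q_d$ states accept a common word, the product construction yields one of length at most $q_1\cdots q_d-1$. Ang and Shallit [1] show that this is exact for two automata. They also report that it is not attained for sizes $2,2,3$ over a binary alphabet. Ryzhikov and Shemyakov [11, Theorem 6] force length $2^d-1$ with $d$ order-preserving three-state automata, and our Example 4 is a mixed-radix version of their counter. We know of no earlier upper bound for unrestricted automata that is exponentially smaller than the product.

For finite monoids, Fleischer and Kufleitner [6] study the complexity of the intersection problem. Following Beaudry, McKenzie, and Thérien [3], they encode computations in products of Brandt monoids. Our Example 6 uses the same device.

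Two ingredients of our upper bounds are known. Pappacena [10] bounds the length of an algebra by using the fact that a long word has either many distinct factors or a long periodic part. The sum-zero subspace is a standard tool for transformation monoids [12]. General length bounds for matrix algebras do not give our result, even the recent linear one [13], because the matrix size here is the full product $q_1\cdots q_d$. The additional step is Lemma 10, which shortens a word in many small representations at once.

## 2 Preliminaries

We use the model of [9] and write $[k]=\{1,\dots,k\}$.

**Definition 1.** A *temporal graph* $G=(V,R)$ is a directed graph with $m=|R|$ arcs, in which each arc $r$ has a start time $\tau(r)\ge0$ and a traversal time $\lambda(r)\ge0$. A *path* is a walk whose consecutive arcs $r,r'$ satisfy $\tau(r)+\lambda(r)\le\tau(r')$. Its *length* is its number of arcs.

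Paths may repeat nodes and arcs. Parallel arcs are allowed, as in the examples of [9].

**Definition 2.** An *objective* consists of a totally ordered *value set* $M$, an associative operation $\oplus$ on $M$ with a left-neutral element $\overline0$, a function $f\colon R\to M$, and a direction of optimization. A path with arcs $r_1,\dots,r_k$ has value $\overline0\oplus f(r_1)\oplus\dots\oplus f(r_k)$. The objective is *isotonic* if $a\le a'$ implies $a\oplus b\le a'\oplus b$ for all $a,a',b\in M$.

An *instance* consists of $G$, a start node $s$, and objectives $0,\dots,d$, where objective $0$ is the earliest arrival time. We assume throughout that $d\ge2$ and that each objective attains finitely many values on paths from $s$.

The *image* of a path is its vector of values. The image of an $s$-$v$-path is *nondominated* if no different image of an $s$-$v$-path is at least as good in every objective. The task is to find all nondominated images at all nodes. An instance is *$\kappa$-bounded* if, for every $j\in[d]$ and every node $v$, objective $j$ attains at most $\kappa(j)$ values on $s$-$v$-paths.

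Let $\Pi_d$ be the product of $x/(x-1)$ over the first $d$ primes $x$. Mertens' theorem [7] gives $\Pi_d=\Theta(\log d)$.

### 2.1 Problem Definition and Lower Bounds

**Definition 3.** For an instance, $K_{\rm all}$ is the least $K$ such that, at every node $v$, every image of an $s$-$v$-path is attained by an $s$-$v$-path of length at most $K$. The number $K_{\rm nd}$ is defined in the same way for nondominated images only.

The label sets of iteration $k$ in [9] represent the images of paths of length at most $k$. The general algorithm keeps all these images, and the isotonic algorithm keeps those that are nondominated among them. Without a length limit, both stop once an iteration changes nothing, and they then return all nondominated images [9, Sections 3 and 4]. The index $k$ of the last iteration therefore satisfies

$$K_{\rm nd}\le k\le K_{\rm all}.$$

We prove lower bounds on $K_{\rm nd}$ and upper bounds on $K_{\rm all}$. The lower bounds apply to every algorithm that extends paths by one arc per iteration.

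In the following examples, all start and traversal times are zero. The graph $G(\nu,h)$ consists of an arc $r_0$ from $s$ to $v_1$, a directed path $v_1,\dots,v_\nu$, and $h$ parallel *return arcs* from $v_\nu$ to $v_1$. It has $\nu+h$ arcs. An $s$-$v_\nu$-path with $t$ traversals of return arcs has length $\nu(t+1)$. The arcs of the directed path always have value $\overline0$, which will be neutral on both sides.

**Example 4.** Let all $\kappa(j)\ge3$, let $m\ge2d$, and put $b_j=\kappa(j)-1$. Take $G(m-d,d)$ with return arcs $r_1,\dots,r_d$. Let a letter $i\in[d]$ act on the chain $Q_j=\{0,\dots,b_j-1,\infty\}$ as follows:

- If $j>i$, it acts as the identity.
- If $j=i$, it maps $x$ to $\max\{x-1,0\}$ and fixes $\infty$.
- If $j<i$, it maps $0$ to $b_j-1$ and everything else to $\infty$.

All these maps are nondecreasing. Let $M_j$ be the disjoint union of $Q_j$ and the set of words over $[d]$. The words lie above $Q_j$ and are ordered by length and then lexicographically. For $y\in Q_j$, put $x\oplus y=y$. For a word $y$, let $x\oplus y$ be the result of applying $y$ to $x$ if $x\in Q_j$, and the concatenation $xy$ otherwise.

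This operation is associative, and the empty word is neutral. It is isotonic, because right multiplication is either constant or preserves both parts of $M_j$ and their orders. Put $f_j(r_0)=b_j-1\in Q_j$, let $f_j(r_i)$ be the one-letter word $i$, and minimize. All values at nodes other than $s$ lie in $Q_j$, so the instance is $\kappa$-bounded.

The value $\infty$ is permanent. As long as it does not occur, the values $x_1,\dots,x_d$ encode the number $\sum_jx_jb_1\cdots b_{j-1}$, which starts at $D-1$. A return arc lowers this number by at most one. It does so exactly when its index is the least $i$ with $x_i>0$. Hence the zero vector is the only nondominated image at $v_{m-d}$, and it requires $D-1$ traversals of return arcs. Thus

$$K_{\rm nd}\ge(m-d)D\ge mD/2.$$

The next example shows that no upper bound $O(mD)$ holds in general.

**Example 5.** Let $\kappa(j)$ be the $j$-th odd prime, and let $G$ be a directed cycle through $s$ with $m\ge2$ arcs. Objective $j$ maximizes over $\{0,\dots,\kappa(j)-1\}$, with addition modulo $\kappa(j)$. The arc entering $s$ has value $1$ in each of these objectives, and all other arcs have value $0$.

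By the Chinese remainder theorem, all $d$ values are first maximal after $\prod_j\kappa(j)-1$ complete rounds. At the predecessor of $s$, this gives

$$K_{\rm nd}\ge m\prod_{j=1}^d\kappa(j)-1=\tfrac12\,mD\,\Pi_{d+1}-1=\Omega(mD\log d).$$

Example 4 has few attainable values but infinite value sets. Small value sets support a shorter counter.

**Example 6.** Let $\mu\ge3$, $g=\lfloor\sqrt{\mu-2}\rfloor$, and $m\ge2dg$. Each $M_j$ consists of the $g\times g$ matrix units $e_{x,y}$ with $0\le x,y<g$, the identity matrix, and the zero matrix. Thus $|M_j|\le\mu$. The operation is matrix multiplication, and we minimize in any order whose least element is $e_{0,0}$.

Take $G(\nu,h)$ with $h=d(g-1)$ and $\nu=m-h$. Its return arcs are $r_{i,x}$ for $i\in[d]$ and $1\le x<g$. Put $f_j(r_0)=e_{0,g-1}$. Let $f_j(r_{i,x})$ be $e_{0,g-1}$ for $j<i$, let it be $e_{x,x-1}$ for $j=i$, and let it be the identity for $j>i$.

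After $r_0$, objective $j$ has a value $e_{0,x_j}$ or is permanently zero. A return arc that produces no zero lowers the base-$g$ number with digits $x_j$ by exactly one. Reaching $e_{0,0}$ in all objectives is therefore possible and takes $g^d-1$ traversals of return arcs. Hence $K_{\rm nd}\ge\nu g^d\ge mg^d/2$.

## 3 Minimal Words

This section translates repeated traversals of an arc into a word and establishes restrictions on such words.

Let $A$ be a finite, totally ordered alphabet whose letters have positive integer weights. For a word $u$, let $|u|$ be its number of letters and $\|u\|$ its total weight. Write $u'\prec u$ if $\|u'\|<\|u\|$, or if the weights are equal and $u'$ is lexicographically smaller. Replacing a factor by a $\prec$-smaller word makes the whole word $\prec$-smaller.

The *positions* of $u$ are $0,\dots,|u|$, and $u[a,b)$ is the factor between positions $a$ and $b$. A factor is always understood together with its location.

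**Definition 7.** An *automaton* is a finite state set with an initial state and, for each letter, a map from the state set to itself. Given $d$ automata, a word $w$ is *minimal* if no word $w'\prec w$ leads every automaton from its initial state to the same state as $w$ does.

Adding unreachable states does not affect minimality.

**Proposition 8.** *Every image of an $s$-$v$-path is attained by an $s$-$v$-path $P$ with the following property. If $P$ traverses an arc $r$ exactly $\nu+1\ge2$ times, then there is a minimal word with $\nu$ letters for some $d$ automata. The states of automaton $j$ are values of objective $j$ attained at the head of $r$, and its letters act by right multiplication with elements of $M_j$.*

*Proof.* Order the arcs arbitrarily. Among the shortest $s$-$v$-paths with the given image, let $P$ be the lexicographically least. Write $P=(P_0,C_1,\dots,C_\nu,P_1)$, where $P_0$ and each $C_i$ contain $r$ exactly once, as their last arc.

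Time cannot advance between two traversals of $r$. So all arcs of the $C_i$ have start time $\tau(r)$ and traversal time zero. Let $A=\{C_1,\dots,C_\nu\}$, weighted by length and ordered lexicographically. For each word $u$ over $A$, the sequence $(P_0,u,P_1)$ is a path with the same arrival time as $P$.

The states of automaton $j$ are the values of the paths $(P_0,u)$ in objective $j$. Its initial state is the value of $P_0$, and a letter acts by appending its arcs.

Suppose that some $w'\prec C_1\cdots C_\nu$ leads to the same states as $C_1\cdots C_\nu$. Then $(P_0,w',P_1)$ has the same image as $P$. No letter is a proper prefix of another as an arc sequence. Hence this path is shorter than $P$, or equally long and lexicographically smaller, which is a contradiction. ∎

For the rest of the section, fix automata with state sets $Q_j$ of sizes $q_j\ge2$, and a minimal word $w$. For $J\subseteq[d]$, put

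$$q_J=\prod_{j\in J}q_j,\qquad \gamma(J)=\prod_{j\in J}\frac{q_j}{q_j-1}.$$

The *$J$-state* at position $a$ is the tuple of states of the automata in $J$ after reading $w[0,a)$.

### 3.1 Splicing

A *module* is a finite-dimensional complex vector space on which each letter acts linearly from the right. Words and formal linear combinations of words then act as well.

**Definition 9.** A *window* of a word $z$ is a set of positions at which pairwise distinct factors of $z$ of a common length begin. Let $u=z_1\cdots z_k$ with $k\ge2$ even, and let $I_i$ be a window of $z_i$, viewed as a set of positions of $u$. For $a,b\in I_1\times\dots\times I_k$, the corresponding *splice* is

$$u(a,b)=u[0,a_1)\;u[b_1,b_2)\;u[a_2,a_3)\;u[b_3,b_4)\cdots u[b_{k-1},b_k)\;u[a_k,|u|).$$

A splice reads $u$ from left to right and jumps once in each window. It jumps from $a_i$ to $b_i$ for odd $i$, and from $b_i$ to $a_i$ for even $i$. Jumps may go backwards, and $u(a,a)=u$.

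**Lemma 10.** *In the setting of Definition 9, let $U$ be a direct sum of at most $N$ modules, each of dimension at most $\Delta$. If $\prod_i|I_i|>N\Delta^k$, then $u$ acts on $U$ in the same way as some linear combination of splices $u'\prec u$.*

*Proof.* Let $I=I_1\times\dots\times I_k$. For $x\in I_i$, let $\operatorname{rk}_i(x)$ be the lexicographic rank of the factor beginning at $x$ among the factors that define $I_i$. Order the tuples $b\in I$ lexicographically by the keys

$$\Big(\sum_{i\text{ odd}}\|u[b_i,b_{i+1})\|,\ \operatorname{rk}_1(b_1),\ -\operatorname{rk}_2(b_2),\ \operatorname{rk}_3(b_3),\ \dots,\ -\operatorname{rk}_k(b_k)\Big).$$

We first show that $b<a$ implies $u(a,b)\prec u$. The difference $\|u(a,b)\|-\|u\|$ equals the first key entry of $b$ minus that of $a$. We may therefore assume that these entries agree.

Let $i$ be the first index with $a_i\ne b_i$, and let the $i$-th jump lead from $x$ to $x'$. The alternating signs give $\operatorname{rk}_i(x')<\operatorname{rk}_i(x)$ for both parities of $i$. Let $\ell$ be the length of the factors defining $I_i$. These factors end within $z_i$, and thus no later than the next jump. So $u(a,b)$ begins with $u[0,x)\,u[x',x'+\ell)$, while $u$ begins with $u[0,x)\,u[x,x+\ell)$. Hence $u(a,b)\prec u$.

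Now let $\rho_h(y)$ be the matrix of a word $y$ on the $h$-th summand of $U$. For $b\in I$, put

$$T(b)=\bigoplus_h\ \rho_h(u[b_1,b_2))\otimes\rho_h(u[b_3,b_4))\otimes\dots\otimes\rho_h(u[b_{k-1},b_k)).$$

These vectors lie in a space of dimension at most $N(\Delta^2)^{k/2}<|I|$, so they are linearly dependent. Choosing the largest tuple $a$ that occurs in a dependence gives

$$T(a)=\sum_{b<a}c_b\,T(b).$$

For each $h$, apply to the $h$-th component the linear map defined by

$$X_1\otimes\dots\otimes X_{k/2}\ \longmapsto\ \rho_h(u[0,a_1))\,X_1\,\rho_h(u[a_2,a_3))\,X_2\cdots X_{k/2}\,\rho_h(u[a_k,|u|)).$$

This yields $\rho_h(u)=\sum_{b<a}c_b\,\rho_h(u(a,b))$, with the same coefficients for all $h$. ∎

Windows of size greater than $N^{1/k}\Delta$ suffice in Lemma 10. By increasing $k$, we can therefore make the number of summands almost irrelevant.

A periodic part of $w$ may have no large windows. To handle such parts, we also allow positions to be distinguished by the states of selected automata.

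**Definition 11.** A factor $z$ of $w$ is *$(J,t)$-rich* if there are a length $\ell$ and $t$ positions $a$ such that each $w[a,a+\ell)$ lies within $z$ and the $t$ pairs

$$\big(J\text{-state at }a,\ \ w[a,a+\ell)\big)$$

are distinct. Here the second entries are compared as words.

Richness is preserved when $z$ or $J$ is enlarged. By the pigeonhole principle, a $(J,t)$-rich factor has a window of at least $t/q_J$ positions that all carry the same $J$-state.

Let $E_j=\mathbb C^{Q_j}$ be the module whose basis vectors are the states of automaton $j$.

**Proposition 12.** *Let $J\subseteq[d]$, let $k\ge2$ be even, and let*

$$0=F_{-1}\subseteq F_0\subseteq\dots\subseteq F_L=E:=\bigotimes_{j\notin J}E_j$$

*be submodules. Suppose that $F_c/F_{c-1}$ is a direct sum of at most $N_c$ modules of dimension at most $\Delta_c$, and let $t_c>q_JN_c^{1/k}\Delta_c$ be integers. Then $w$ does not contain, from left to right and without overlaps, $k$ factors that are $(J,t_L)$-rich, followed by $k$ that are $(J,t_{L-1})$-rich, and so on down to $k$ that are $(J,t_0)$-rich.*

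*Proof.* Suppose that it does. After enlarging the factors, we have $w=u_L\cdots u_0$, where $u_c$ is a product of $k$ factors that are $(J,t_c)$-rich. In each of them, choose a window of more than $N_c^{1/k}\Delta_c$ positions with a common $J$-state.

Lemma 10 provides an expression

$$\beta_c=u_c-(\text{a linear combination of splices }u'\prec u_c)$$

that acts as zero on $F_c/F_{c-1}$. Thus $\beta_c$ maps $F_c$ into $F_{c-1}$, and $\beta_L\cdots\beta_0$ acts as zero on $E$.

Expanding this product shows that $w$ acts on $E$ as a linear combination of words $w'$. Each $w'$ arises by replacing at least one $u_c$ with a smaller splice, so $w'\prec w$. Every jump connects two positions with the same $J$-state. Hence each $w'$ leads the automata in $J$ to the same states as $w$.

The standard basis of $E$ consists of the state tuples of the remaining automata, and words map basis vectors to basis vectors. Apply the identity to the initial tuple. The basis vector reached by $w$ is then a linear combination of those reached by the words $w'$, so it equals one of them. That word $w'$ contradicts the minimality of $w$. ∎

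We obtain the chains $F_c$ from the standard filtration of a tensor product. Given chains of submodules $0=E_j^{-1}\subseteq E_j^0\subseteq E_j^1\subseteq\cdots$ ending in $E_j$, let $F_c$ be the sum of all $\bigotimes_{j\notin J}E_j^{i_j}$ with $\sum_j i_j\le c$. Choosing bases adapted to the chains shows that

$$F_c/F_{c-1}\ \cong\ \bigoplus_{\sum_j i_j=c}\ \bigotimes_{j\notin J}E_j^{i_j}/E_j^{i_j-1}.\tag{2}$$

### 3.2 Finding Rich Factors

A word has *period* $\pi$ if any two of its letters at distance $\pi$ agree. If the same word occurs at two positions at distance $\pi$, then it has period $\pi$.

**Lemma 13.** *If all $q_j\le q$, then every factor of $w$ of length $(q+q!+1)t$ is $(\emptyset,t)$-rich.*

*Proof.* For every nonempty word $z$, the words $z^{q+q!}$ and $z^q$ act identically on each $Q_j$. By minimality, $w$ contains no $z^{q+q!}$.

Consider the words of length $(q+q!)t$ that begin at the first $t$ positions of the given factor. If two were equal, they would have a period smaller than $t$ and would contain such a power. ∎

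The next lemma avoids any dependence on the largest $q_j$. Put $\Gamma=2\Pi_d=O(\log d)$.

**Lemma 14.** *Let $H,t\ge1$ be integers, and let $y$ be a factor of $w$ of length $3H^2t$. There is a set $J\subseteq[d]$ with $\gamma(J)\le\Gamma$ such that $y$ contains $H$ non-overlapping $(J,t)$-rich factors.*

*Proof.* We distinguish two cases.

**Case 1: No factor of $y$ of length $2Ht$ has a period at most $t$.**

Every factor of $y$ of length $(2H+1)t$ is then $(\emptyset,t)$-rich, using its first $t$ positions and $\ell=2Ht$. Since $H(2H+1)\le3H^2$, we can take $J=\emptyset$.

**Case 2: Some factor $w[b,e)$ of $y$ of length $2Ht$ has least period $\pi\le t$.**

Let $z=w[b,b+\pi)$. This word is not a proper power, so its $\pi$ cyclic shifts are distinct.

Start automaton $j$ in its state at position $b$ and apply $z$ repeatedly. The resulting infinite sequence of states has a preperiod $e_j$ and a period $c_j\le q_j$. Its terms with indices $i<i'$ agree exactly when $i\ge e_j$ and $c_j$ divides $i'-i$.

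Choose $j_0$ with $e_{j_0}$ largest. Choose an inclusion-minimal set $J'$ with $\operatorname{lcm}_{j\in J'}c_j=\operatorname{lcm}_{j\in[d]}c_j$, and put $J=J'\cup\{j_0\}$. If the terms $i$ and $i'$ agree for all automata in $J$, they then agree for all $d$ automata.

By the minimality of $J'$, each $j\in J'$ has a prime divisor of $c_j$ that occurs in $c_j$ to a higher power than in any other $c_{j'}$ with $j'\in J'$. These primes are distinct, and the one belonging to $j$ is at most $q_j$. Since $x/(x-1)$ is decreasing, $\gamma(J')\le\Pi_d$. Hence $\gamma(J)\le\Gamma$.

Suppose that two positions $b\le a<a'\le e-\pi$ have the same $J$-state and are followed by the same $\pi$ letters. Then $a\equiv a'\pmod\pi$, because the cyclic shifts of $z$ are distinct. Advancing both positions by the same number of letters, fewer than $\pi$, gives positions $b+i\pi<b+i'\pi\le e$ with equal $J$-states. By the choice of $J$, all automata have equal states at these two positions. Deleting the factor between them contradicts the minimality of $w$.

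Consequently, every factor of $w[b,e)$ of length $2t$ is $(J,t)$-rich, using its first $t$ positions and $\ell=\pi$. The word $w[b,e)$ splits into $H$ such factors. ∎

## 4 Nearly Matching Upper Bounds

We now apply Proposition 12 with two different chains of submodules.

### 4.1 Bounded Numbers of Attainable Values

**Proposition 15.** *Let $w$ be a minimal word for $d\ge2$ automata with $q_j\ge3$ states, and let $D=\prod_j(q_j-1)$. Then $|w|=O(D\log^6d)$. If all $q_j\le q$, then also $|w|=O_q(D\log d)$.*

*Proof.* Let $E_j^0$ be the subspace of vectors in $E_j$ with coordinate sum zero, and let $E_j^1=E_j$. Letters preserve coordinate sums. So $E_j^0$ is a submodule of dimension $q_j-1\ge2$, and its quotient has dimension one.

Let $J\subseteq[d]$ be arbitrary. Each summand in (2) uses the one-dimensional quotient in exactly $c$ coordinates. Proposition 12 therefore applies with

$$L=d,\qquad N_c=d^c,\qquad \Delta_c=2^{-c}\prod_{j\notin J}(q_j-1).$$

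Take $k=2\lceil\log_2d\rceil$. Then $N_c^{1/k}\le2^{c/2}$ and $q_J\Delta_c=2^{-c}\gamma(J)D$. The condition on $t_c$ thus holds whenever

$$t_c>2^{-c/2}\,\gamma(J)\,D.\tag{3}$$

If all $q_j\le q$, take $J=\emptyset$ and $t_c=\lfloor2^{-c/2}D\rfloor+1$. Lemma 13 and Proposition 12 give

$$|w|<k\,(q+q!+1)\sum_{c=0}^d t_c=O_q(D\log d),$$

where we used $D\ge2^d\ge d+1$.

For the general bound, put

$$H'=kd,\quad t'=\lfloor\Gamma^2D/d^2\rfloor+1,\qquad H''=2k^2,\quad t''=\lfloor\Gamma^2D\rfloor+1.$$

Suppose that $|w|\ge3(H')^2t'+3(H'')^2t''$. Apply Lemma 14 to a prefix with parameters $H',t'$, and to the following factor with parameters $H'',t''$. Let $J$ be the union of the two resulting sets, so that $\gamma(J)\le\Gamma^2$. Then $w$ contains $H'$ factors that are $(J,t')$-rich, followed by $H''$ factors that are $(J,t'')$-rich, all without overlaps.

For $2k\le c\le d$, we have $2^{-c/2}\le d^{-2}$, so $t_c=t'$ satisfies (3). These indices need at most $kd=H'$ factors. For $c<2k$, the choice $t_c=t''$ satisfies (3), and these indices need at most $2k^2=H''$ factors. This contradicts Proposition 12. Hence

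$$|w|<3k^2(\Gamma^2D+d^2)+12k^4(\Gamma^2D+1)=O(D\log^6d).\qquad∎$$

**Theorem 16.** *Let $d\ge2$, let $\kappa(j)\ge3$ for $j\in[d]$, and let $D=\prod_{j=1}^d(\kappa(j)-1)$.*

1. *Every $\kappa$-bounded instance with $m$ arcs satisfies $K_{\rm all}=O(mD\log^6d)$. If all $\kappa(j)\le q$, it satisfies $K_{\rm all}=O_q(mD\log d)$.*
2. *For every $m\ge2d$, some $\kappa$-bounded instance with $m$ arcs and isotonic objectives satisfies $K_{\rm nd}\ge mD/2$.*
3. *If $\kappa(j)$ is the $j$-th odd prime, then for every $m\ge2$ some $\kappa$-bounded instance with $m$ arcs satisfies $K_{\rm nd}=\Omega(mD\log d)$.*

*Proof.* For a given image, take the path from Proposition 8. For each repeated arc, add unreachable states to the corresponding automata so that $q_j=\kappa(j)$. Proposition 15 bounds the number of traversals of that arc. Summing over the $m$ arcs proves the first statement. The other two are Examples 4 and 5. ∎

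The upper bounds do not depend on the number of arrival times. Proposition 15 also has a consequence outside temporal graphs.

**Corollary 17.** *Suppose that $d\ge2$ complete deterministic finite automata over the same finite alphabet, with $q_1,\dots,q_d\ge3$ states, accept a common word. Then they accept a common word of length $O\big(\log^6d\cdot\prod_j(q_j-1)\big)$. If all have $q$ states, length $O_q((q-1)^d\log d)$ suffices.*

*Proof.* With unit weights, the $\prec$-least common word is minimal. ∎

The automata on the chains $Q_j$ in Example 4 have $d$ letters. With initial states $b_j-1$ and accepting state $0$, they require length $\prod_j(q_j-1)-1$. The corollary is therefore tight up to its logarithmic factors.

### 4.2 Finite Value Sets

If the value sets $M_j$ themselves are small, associativity restricts the automata further. We use three classical facts about complex representations [5, 12]:

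- An irreducible semigroup of $h\times h$ matrices with $h\ge2$ spans all $h\times h$ matrices (Burnside).
- The matrix entries of pairwise inequivalent irreducible representations of a finite monoid are linearly independent functions on the monoid (Frobenius–Schur).
- The dimension of an irreducible representation of a finite group divides the order of the group.

**Lemma 18.** *Let $M$ be a semigroup with a left-neutral element and $|M|\le\mu$, where $\mu\ge3$. Every irreducible complex representation of $M$ has dimension at most $g=\lfloor\sqrt{\mu-2}\rfloor$.*

*Proof.* Since $g\ge1$, it suffices to consider an irreducible representation $\rho$ of dimension $h\ge2$. The set $T=\rho(M)$ spans all matrices, so the left-neutral element maps to the identity matrix. Thus $T$ is a monoid with at most $\mu$ elements. We show that $|T|\ge h^2+2$.

Suppose that $T$ contains a singular matrix. Then the constant function $1$ and the indicator function of invertibility are distinct one-dimensional representations of $T$. Together with the $h^2$ matrix entries, they give $h^2+2$ linearly independent functions on $T$.

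Otherwise, $T$ is a finite group. The matrix entries and the constant function show that $|T|>h^2$. Since $h$ divides $|T|$, we obtain $|T|\ge h^2+h\ge h^2+2$. ∎

**Theorem 19.** *Let $d\ge2$, $\mu\ge3$, and $g=\lfloor\sqrt{\mu-2}\rfloor$. Every instance with $m$ arcs and $|M_j|\le\mu$ for all $j\in[d]$ satisfies $K_{\rm all}=O_\mu(md^2g^d)$. For every $m\ge2dg$, some such instance satisfies $K_{\rm nd}\ge mg^d/2$.*

*Proof.* The lower bound is Example 6. For the upper bound, consider a minimal word $w$ from Proposition 8, and enlarge the state set of automaton $j$ to $M_j$. A one-element value set can first be enlarged by adjoining an identity.

Right multiplication makes $E_j=\mathbb C^{M_j}$ a representation of $M_j$. Take a composition series of this representation. It has at most $\mu$ quotients, each of dimension at most $g$ by Lemma 18. Its members are invariant under all letters, because letters act as elements of $M_j$.

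By (2), Proposition 12 applies with

$$J=\emptyset,\quad L\le(\mu-1)d,\quad N_c=\mu^d,\quad\Delta_c=g^d,\quad k=2d,\quad t_c=\mu g^d.$$

Together with Lemma 13, it gives

$$|w|<\mu d\cdot2d\cdot(\mu+\mu!+1)\,\mu g^d=O_\mu(d^2g^d).$$

Each arc is traversed at most once more than this bound. Summing over the arcs completes the proof. ∎

## 5 Conclusion

For objectives with at most $\kappa(j)\ge3$ attainable values, the iteration bound of [9] can be lowered to $m\prod_j(\kappa(j)-1)$ up to a polylogarithmic factor in $d$, and no further. For value sets of a fixed size $\mu\ge3$, the exact exponential base is $\lfloor\sqrt{\mu-2}\rfloor$. These results concern iterations and path lengths. They do not reduce the number of labels stored in an iteration.

Three questions remain open. First, the optimal general factor in Theorem 16 lies between $\log d$ and $\log^6d$. Second, for bounded $\kappa(j)$, we do not know whether any unbounded factor is needed. Finally, one may ask whether $m$ can be replaced by the number of nodes. Our proof does not give this, because splices jump backwards, which a temporal path permits only while time stands still.
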